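\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\lev}{\operatorname{lev}}

\title{Near-Optimal Sample Complexity of the Efficiency-Envy Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to solve the dual of envy-constrained optimal transport, in which a distribution of items is divided among $n$ recipients with prescribed shares and envy budgets. Yin and Kroer showed that $\tilde O(nR^2/\epsilon^2)$ samples suffice, assuming a bound $R$ on the optimal dual variables. We improve this to $\tilde O(nR/\epsilon^2)$ and prove a lower bound that matches up to logarithms. The upper bound holds at every accuracy when the shares are comparable, and for arbitrary shares once $\epsilon$ is below an explicit threshold. We also remove the boundedness assumption when the envy budgets are positive. With equal shares and a small normalized budget $\tau$, the sample complexity over all item distributions is $\tilde\Theta(n/(\tau\epsilon^2))$. The proof rests on a structural property of optimal solutions: outside a few directions, the total variance of the binding envy constraints, weighted by their multipliers, is only polylogarithmic.
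\end{abstract}

\section{Introduction}

A planner divides a stream of items among $n$ recipients. Recipient $j$ must receive a fraction $p_j$ of the items, and her envy must stay within a budget. Subject to this, the planner maximizes welfare. Yin and Kroer \cite{YK} cast the problem as constrained semi-discrete optimal transport. Its solution is described by $n^2$ dual variables, and their sample complexity theorem bounds the error of learning these variables from data.

Their motivating example is matching blood donors to blood banks \cite{blood}, and it shows why the size $R$ of the dual variables matters. Suppose one bank has a small value $h$ for a group of donors who are very valuable to a second bank. Removing one unit of the first bank's envy then costs about $1/h$ units of welfare, so the multiplier of that constraint is about $1/h$. The bound of \cite{YK} is quadratic in this quantity, and the planner does not know it in advance.

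Our contributions are as follows, with $q=\min_jp_j$.
\begin{enumerate}
\item We show that at a dual optimum all bundles have bounded price, and that binding envy constraints carry little noise (Proposition~\ref{prop:prices} and Theorem~\ref{thm:structure}).
\item We give an estimator with dual gap $\epsilon$ and failure probability $\delta$ that uses
\[
\tilde O\big(R\,(n+\log(1/\delta))/\epsilon^2\big)
\]
samples, whenever $q=\Omega(1/n)$ or $\epsilon\le nq^2$ (Theorem~\ref{thm:upper}). Up to logarithms, this saves a factor $R$ over \cite{YK}. The hidden logarithms involve neither $\epsilon$ nor the sample size.
\item For normalized envy budgets at least $\tau>0$, we show that $\tilde O(1/(q\tau\epsilon^2))$ samples suffice with no assumption on the dual variables (Corollary~\ref{cor:budget}).
\item We prove that for equal shares both bounds are optimal up to logarithms (Theorem~\ref{thm:lower}).
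\end{enumerate}

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:structure} describes optimal solutions. Section~\ref{sec:alg} gives the estimator, and Section~\ref{sec:learning} states the sample bounds. The proofs are in the appendix.

\section{Literature Review}

\paragraph{Envy-constrained optimal transport.}
The closest work is \cite[Theorem~2]{YK}. With the factor $R$ tracked through its proof, it bounds the dual gap of the empirical optimizer on $m$ samples by
\begin{equation}\label{eq:old}
O\left(R\sqrt{\frac{n\log n\,(\log m)^3+\log(1/\delta)}{m}}\right).
\end{equation}
We know of no later improvement, and of no lower bound, for this problem. Bleistein et al.\ \cite{group} study transport under group fairness constraints, which concern matching probabilities rather than envy.

\paragraph{Fair division.}
Procaccia, Schiffer and Zhang \cite{PSZ} and Schiffer and Zhang \cite{SZ} learn allocations that are envy-free in expectation, with finitely many item types and bandit feedback. Tr\"obst and Vazirani \cite{TV} use envy-freeness to show that budgets are almost equal in certain matching markets. Proposition~\ref{prop:prices} is in the same spirit.

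\paragraph{Learning theory.}
Norm-based bounds for maxima of affine functions \cite{AK} or for general convex losses \cite{CLY} remain quadratic in $R$ when applied directly, and counting parameters is quadratic in $n$. We use algorithmic stability \cite{BE}. Bounding average stability by ridge leverage scores is an idea of Agarwal and Gonen \cite{AG}. We pass from a leave-one-out bound to high probability by the reverse martingale method of Aden-Ali et al.\ \cite{ACSZ}.

\paragraph{Harmonic functions.}
The entropy step in Theorem~\ref{thm:structure} adapts the method by which Benjamini, Duminil-Copin, Kozma and Yadin \cite{BDKY}, following Kaimanovich and Vershik, control gradients of harmonic functions. Our functions satisfy only a one-sided inequality, and the envy constraints supply the missing control.

\section{Problem Formulation}\label{sec:problem}

An item is a vector $X\in[0,1]^n$ of valuations, drawn from an unknown distribution $\alpha$. Here $n\ge2$, and valuations have been scaled to be at most $1$. A policy gives item $x$ to recipient $j$ with probability $\pi_j(x)$. Given shares $p_j>0$ summing to $1$ and normalized envy budgets $\tau_k\ge0$, the planner solves
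\[
\max_\pi\ \E\sum_jX_j\pi_j(X)\quad\text{s.t.}\quad \E\pi_j(X)=p_j,\qquad
\E\left[X_k\left(\frac{\pi_j(X)}{p_j}-\frac{\pi_k(X)}{p_k}\right)\right]\le\tau_k\quad\forall j,k.
\]
The budgets of \cite{YK} are $\lambda_k=p_k\tau_k$. Their dual variables are $g\in\R^n$ and $\gamma_{kj}\ge0$ for $k\ne j$. We view the envy multipliers as a flow $a_{kj}=p_k\gamma_{kj}$, with $a_{kk}=0$, and write
\[
d_k=\sum_ja_{kj},\qquad b_{jj}=\frac{d_j}{p_j}=\sum_k\gamma_{jk},\qquad b_{kj}=\frac{a_{kj}}{p_j}\ \ (k\ne j),\qquad I_j=\sum_{k\ne j}b_{kj}.
\]
Let $(Mx)_j=d_jx_j-\sum_ka_{kj}x_k$, so that $\mathbf 1^\top M=0$. A common shift of $g$ does not change the dual objective, so we always take $p^\top g=0$. For $\theta=(a,g)$ define
\[
u_j(x)=x_j+\frac{(Mx)_j}{p_j}+g_j,\qquad f(x)=\max_ju_j(x),\qquad \ell(\theta;x)=f(x)+\sum_k\tau_kd_k.
\]
We call $f(x)$ the \emph{price} of $x$. It is nonnegative, since $\sum_jp_ju_j(x)=p^\top x$. The Laguerre cell of $j$ is $\{x:u_j(x)=f(x)\}$.

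The convex function $L(\theta)=\E_\alpha\ell(\theta;X)$ is the negative of the dual objective $\mathcal E(g,\gamma)$ of \cite{YK}. With $L^*=\inf L$, the \emph{dual gap} $L(\hat\theta)-L^*$ is therefore the quantity bounded in \eqref{eq:old}.

For $R\ge1$ put
\[
\Theta_R=\Big\{\theta:\ a\ge0,\ \ p^\top g=0,\ \ d_k\le Rp_k\ \forall k,\ \ \sum_k\tau_kd_k\le1\Big\},\qquad \Lambda=\log(1+nR/q).
\]
On $\Theta_R$ we have $\sum_jp_jI_j=\sum_kd_k\le R$, and hence $b_{kj}\le R/q$. Every minimizer of $L$ satisfies $\sum_k\tau_kd_k\le1$, because $L(0)\le1$. Throughout, $C$ denotes a universal constant that may change from line to line.

\section{Optimal Solution Structure}\label{sec:structure}

We need to describe regularized optima as well as exact ones. Let
\[
\chi(b)=(b+1/n)\log(1+nb)-b,\qquad\text{so that}\quad\chi'(b)=\log(1+nb),\quad\chi''(b)=\frac1{b+1/n}.
\]
For a distribution $\mu$ on $[0,1]^n$ and $\beta\in\R^n_+$, call $\theta$ a \emph{$(\mu,\beta)$-optimum} if it minimizes
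\[
J(\theta)=\E_\mu\ell(\theta;X)+\sum_jp_j\beta_j\sum_k\chi(b_{kj})
\]
over $\Theta_R$. Such a point has $J(\theta)\le J(0)\le1$. Put $\zeta=\Lambda\max_j\beta_j$.

The subdifferential of the expectation of a finite, integrable convex function is the expectation of its subdifferential \cite{RW}. The optimality conditions therefore provide a policy $\pi$ that assigns each item only to cells containing it. Stationarity in $g$ gives $\E_\mu\pi_j=p_j$. Write $\E_j$ for expectation conditional on the item going to $j$, and set
\[
\bar x^j=\E_jX,\qquad F_j=\E_jf(X)=u_j(\bar x^j).
\]
Thus $F_j$ is the average price of $j$'s bundle. The $a_{kj}$-coordinate of the corresponding subgradient of $J$ is
\[
\bar x^k_k-\bar x^j_k+\tau_k+\beta_j\chi'(b_{kj})+\beta_k\chi'(b_{kk}).
\]
The upper bounds defining $\Theta_R$ involve only the sums $d_k$. Absorbing their multipliers gives numbers $V_k\ge\bar x^k_k+\tau_k$ such that
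\begin{equation}\label{eq:kkt}
\bar x^j_k-V_k\le\beta_j\chi'(b_{kj})\quad(k\ne j),\qquad\text{with equality if }a_{kj}>0.
\end{equation}
The right-hand side lies in $[0,\zeta]$.

\begin{proposition}\label{prop:prices}
\begin{enumerate}
\item[(a)] At every $(\mu,\beta)$-optimum, $F_j\le2+\zeta R/q$ for all $j$.
\item[(b)] If all $\beta_j$ equal a common value $\beta>0$, then $F_j\le2$ and $I_j\le2+4/\beta$ for all $j$.
\item[(c)] Every minimizer of $L$ satisfies $\tau_j\sum_k\gamma_{jk}\le1$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:structure}
Consider a $(\mu,\beta)$-optimum with $\zeta R\le1$ and $\max_jF_j\le3$. There are a linear subspace $\mathcal S\subseteq\R^n$ of dimension at most $1+\lceil\log_22R\rceil^2$ and maps $\rho^j:[0,1]^n\to[-24,24]^n$ such that $x-\rho^j(x)\in\mathcal S$ for all $x$ and $j$, and
\[
\sum_{k,j}a_{kj}\,\E_j\big[\rho^j_k(X)^2\big]\le C\log n\,\log(2R).
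\]
\end{theorem}

The trivial bound on this sum is of order $R$, and this is where the factor $R$ is saved. For intuition, suppose the constraint that $k$ not envy $j$ has a large multiplier. If $k$'s values varied widely over $j$'s bundle, the planner could relieve the constraint cheaply by exchanging well-chosen items. Such exchanges create envy elsewhere, so the proof has to consider the whole flow at once.

\section{Stochastic Optimization}\label{sec:alg}

The estimator takes $R$, an accuracy $\epsilon\in(0,1]$, a positive probability vector $\tilde p$, and independent samples $X^1,\dots,X^m$ from $\alpha$. We assume $m$ is even, discarding a sample if necessary. Set
\[
\eta=\frac{\epsilon}{100R\Lambda^2},\qquad\nu=\frac{\epsilon m}{8R\Lambda^2},\qquad\phi(z)=z+\eta z^2,\qquad\Omega(\theta)=\nu\sum_j\tilde p_j\sum_k\chi(b_{kj}).
\]

\paragraph{Algorithm 1.} For each $t=m/2+1,\dots,m$:
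\begin{enumerate}
\item Draw fresh independent weights $w_1,\dots,w_{t-1}$ with density $1/(\Lambda s)$ on $s\in[e^{-\Lambda},1]$.
\item Let $\theta_t$ minimize $\sum_{i<t}w_i\,\phi(\ell(\theta;X^i))+\Omega(\theta)$ over $\Theta_R$.
\end{enumerate}
Return the average $\hat\theta$ of the $\theta_t$.

\medskip
Each step is a convex program. The quadratic term in $\phi$ stabilizes the few directions in $\mathcal S$, and $\Omega$ stabilizes the rest. The algorithm never computes $\mathcal S$.

The random weights address a specific difficulty. Theorem~\ref{thm:structure} controls the items on which a solution was trained, whereas generalization concerns an item of weight zero. Log-uniform weights let us apply the theorem at all scales as an item's weight decreases.

\section{Learning from Samples}\label{sec:learning}

\begin{assumption}\label{ass}
Some minimizer $\theta^*$ of $L$ has $1+b_{jj}+I_j\le R$ for all $j$.
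\end{assumption}

The left-hand side is the $\ell_1$ norm of the slope of $u_j$. This is Assumption~1 of \cite{YK} without its bound on the intercepts.

\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$ and $R\ge1$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] Some minimizer $\theta^*$ of $L$ has $\sum_k\gamma_{jk}\le R$ for all $j$, as it does under Assumption~\ref{ass}. In this case put $\tilde p=p$ and $N=1/q$.
\item[(ii)] Assumption~\ref{ass} holds and $\epsilon\le nq^2$. In this case put $\tilde p_j=1/n$ and $N=n$.
\end{enumerate}
There are universal constants $C_0,C_1$ such that, if
\[
m\ge\frac{C_0R}{\epsilon^2}\left(N\Lambda^5+\Lambda^2\log\frac1\delta\right),
\]
then Algorithm 1 satisfies $L(\hat\theta)-L^*\le C_1\epsilon$ with probability at least $1-\delta$.
\end{theorem}

Running the algorithm at accuracy $\epsilon/C_1$ gives gap $\epsilon$. With positive budgets, $R$ is determined by the input.

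\begin{corollary}\label{cor:budget}
Suppose $\tau_k\ge\tau$ for all $k$, where $0<\tau\le1$, and let $\Lambda=\log(1+n/(q\tau))$. For every distribution $\alpha$ on $[0,1]^n$,
\[
O\left(\frac{\Lambda^5/q+\Lambda^2\log(1/\delta)}{\tau\epsilon^2}\right)
\]
samples suffice for dual gap $\epsilon$ with probability $1-\delta$.
\end{corollary}

\begin{proof}
We have $L\ge\tau\sum_{k,j}a_{kj}$. For bounded $a$, also $L\to\infty$ as $g\to\infty$ with $p^\top g=0$. Hence $L$ has a minimizer. By Proposition~\ref{prop:prices}(c), case (i) holds with $R=1/\tau$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $R\ge2$, $p_j=1/n$ and $\tau_j=\tau\in[0,1/(4R)]$ for all $j$. Let $\epsilon\le1/3200$ and $\delta\le1/8$. Any estimator that has dual gap at most $\epsilon$ with probability $1-\delta$, for every $\alpha$ satisfying Assumption~\ref{ass}, needs
\[
m\ge c\,R\,(n+\log(1/\delta))/\epsilon^2
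\]
samples, where $c>0$ is universal.
\end{theorem}

For equal shares, the worst-case sample complexity under Assumption~\ref{ass} is thus $R(n+\log(1/\delta))/\epsilon^2$, up to powers of $\log(nR)$. Taking $R=1/(4\tau)$ shows that Corollary~\ref{cor:budget} is tight in the same sense for equal shares and $\tau\le1/8$. Taking $\tau=0$ and $R\to\infty$ shows that exact envy-freeness admits no distribution-free bound.

\paragraph{Relation to first-order methods.}
Removing only the factor $(\log m)^3$ from \eqref{eq:old} is routine. Write $\ell=\max_jv_j$, where $v_j=u_j+\sum_k\tau_kd_k$, and identify $v_j$ with its $n+1$ coefficients. Under Assumption~\ref{ass}, Proposition~\ref{prop:prices}(a) gives $\|v_j\|_1\le5R$ at $\theta^*$. Run online mirror descent \cite{SS} on the dual solutions obeying this bound, with regularizer $\sum_j\|v_j\|_r^2$ for $r=1+1/\log(n+1)$. This regularizer has range $O(nR^2)$ and is $(c/\log n)$-strongly convex for the norm $(\sum_j\|v_j\|_1^2)^{1/2}$, in which $\ell$ is $1$-Lipschitz. The standard regret bound and Azuma's inequality give sample complexity
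\begin{equation}\label{eq:md}
O\big(R^2(n\log n+\log(1/\delta))/\epsilon^2\big)
\end{equation}
for all shares. Theorem~\ref{thm:upper} goes beyond this baseline by making the dependence on $R$ linear.

\section{Limitations and Future Directions}

Our upper and lower bounds differ by powers of $\Lambda$, and for small $R$ the baseline \eqref{eq:md} is the better bound. When the shares are very unequal and $\epsilon>nq^2$, we do not know whether $\tilde O(nR/\epsilon^2)$ samples suffice. Our guarantee is for Algorithm 1, and we leave open whether the unregularized empirical optimizer attains the same rate. As in \cite{YK}, we measure the dual gap, and we do not claim that the greedy policy of $\hat\theta$ meets the constraints exactly. Finding the sample cost of exact feasibility is a natural next step.

\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Proposition~\ref{prop:prices}}

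Let $\xi^i=\bar x^i-V$, so that $\xi^i_i\le-\tau_i$. Since $u_j\le f$, for all $i,j$ we have
\begin{equation}\label{eq:compare}
F_i-F_j\ge u_j(\bar x^i)-u_j(\bar x^j)=(1+b_{jj})(\xi^i_j-\xi^j_j)-\sum_{k\ne j}b_{kj}(\xi^i_k-\xi^j_k).
\end{equation}
We first find $\Gamma_j,e_j\ge0$ with $\sum_jp_j(F_j+\Gamma_j)\le1$ and
\begin{equation}\label{eq:fenchel}
\sum_{k\in K}b_{kj}\xi^i_k-\sum_{k\ne j}b_{kj}\xi^j_k\le\Gamma_i-\Gamma_j+e_j\qquad\text{for all $i,j$ and }K\subseteq[n]\setminus\{j\}.
\end{equation}

For (a), take $\Gamma=0$ and $e_j=\zeta I_j$. Then \eqref{eq:fenchel} follows from \eqref{eq:kkt}, and $\sum_je_j\le\zeta R/q$.

For (b), take $e=0$ and $\Gamma_i=\beta\sum_{k\ne i}\psi(b_{ki})$, where
\[
\psi(b)=b\chi'(b)-\chi(b)=b-\log(1+nb)/n\ge0.
\]
By \eqref{eq:kkt} and convexity, $b\xi^i_k\le\beta\chi(b)+\beta\psi(b_{ki})$ for $b\ge0$ and $k\ne i$. Also $b\xi^i_i\le0$. So the first sum in \eqref{eq:fenchel} is at most $\Gamma_i+\beta\sum_{k\ne j}\chi(b_{kj})$. The second equals $\Gamma_j+\beta\sum_{k\ne j}\chi(b_{kj})$, which proves \eqref{eq:fenchel}. Since $\chi'$ is concave and vanishes at $0$, we have $\psi\le\chi$. Hence $\sum_jp_j(F_j+\Gamma_j)\le J(\theta)\le1$.

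Now put $H=F+\Gamma$ and $\bar e=\sum_je_j$. If $a_{ji}>0$ then $\xi^i_j\ge0$, so \eqref{eq:compare} and \eqref{eq:fenchel} give
\begin{equation}\label{eq:edge}
H_i\ge H_j-e_j+(1+b_{jj})\tau_j.
\end{equation}
Fix a maximizer of $H$, and let $A$ consist of it and all recipients reachable from it along edges of positive flow. Summing \eqref{eq:edge} along a simple path shows that $H_j-e_j\ge\max H-\bar e$ for $j\in A$.

Fix any $i$, multiply \eqref{eq:compare} by $p_j$, and sum over $j\in A$. No flow leaves $A$, so $\sum_{j\in A}d_j\xi^i_j=\sum_{j,k\in A}a_{kj}\xi^i_k$ and these terms cancel. Using $\xi^i_j-\xi^j_j\ge-1$, $-d_j\xi^j_j\ge0$, and \eqref{eq:fenchel} with $K=[n]\setminus A$, we get
\[
\sum_{j\in A}p_j(F_i-F_j)\ge\sum_{j\in A}p_j(-1-\Gamma_i+\Gamma_j-e_j).
\]
Thus $H_i\ge\max H-\bar e-1$ for every $i$. Since $\min H\le1$, we conclude that $\max H\le2+\bar e$.

This proves (a). It also proves (b), because $\psi(b)\ge b/2-1/n$ implies $\Gamma_j\ge\beta(I_j/2-1)$. For (c), a minimizer of $L$ is an $(\alpha,0)$-optimum for large enough $R$. Then $\Gamma=e=0$ and $\max H-\min H\le1$, so \eqref{eq:edge} gives $b_{jj}\tau_j\le1$ whenever $b_{jj}>0$. \qed

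\subsection{Proof of Theorem~\ref{thm:structure}}

Let $U_k=\max_i\bar x^i_k$ and $z^j=U-\bar x^j\ge0$. By \eqref{eq:kkt}, $z^j_k\le\zeta$ whenever $a_{kj}>0$. Hence $u_j(U)\ge F_j-\zeta I_j\ge-\zeta I_j$. Put $r_j=p_j(1+\zeta I_j)$, so that $\sum_jr_j\le2$. For every $x\in[0,1]^n$,
\[
(M(x-U))_j=p_j\big(u_j(x)-u_j(U)-x_j+U_j\big)\le(f(x)+1)r_j.
\]
Therefore the slack vector
\[
\omega(x)=(f(x)+1)r-M(x-U)
\]
is nonnegative.

Let $S=\lceil\log_22R\rceil$. For items with $f(x)+1\ge2^S$, set $\rho^j(x)=x$. By Markov's inequality they contribute at most $R\cdot4/2^S\le2$ to the sum in the theorem. Also set $\rho^j(x)=x$ when $I_j=0$, since such $j$ contribute nothing. Now fix $t\in\{2,4,\dots,2^S\}$. We define $\rho^j$ on the items with $t/2\le f(x)+1<t$ and show that they contribute at most $C\log n$.

\paragraph{Step 1: a Green matrix.}
Let $c$ maximize $\sum_jc_j$ over $\{c\in[0,1]^n:Mc\le tr\}$. Raising $c_j$ increases no coordinate of $Mc$ other than the $j$th. So $c_j<1$ implies $(Mc)_j=tr_j$, and then $d_jc_j\ge p_j$. Thus $1/R\le c_j\le1$ for all $j$.

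The vector $\kappa=2(tr-Mc)$ is nonnegative, is supported on $\{j:c_j=1\}$, and has sum at most $4t$. Put $A=\operatorname{diag}(\kappa)+M$. Then
\[
\sigma:=Ac=tr+\kappa/2>0.
\]
The matrix $A\operatorname{diag}(c)$ has nonpositive off-diagonal entries and positive row sums. Hence $G=A^{-1}$ exists and is entrywise nonnegative. Write $G_k$ for its $k$th row. Then $P_k(i)=G_{ki}\sigma_i/c_k$ defines a probability vector $P_k$. Let $\iota_j=\sum_ka_{kj}c_k$ and, when $\iota_j>0$, let
\[
\bar G_j=\frac1{\iota_j}\sum_ka_{kj}G_k,\qquad\bar P_j=\frac1{\iota_j}\sum_ka_{kj}c_kP_k.
\]
Note that $\bar P_j(i)=\bar G_{ji}\sigma_i$. Below, terms involving $\bar G_j$ or $\bar P_j$ are omitted when $\iota_j=0$.

\paragraph{Step 2: entropy.}
Row $j$ of $AG=\mathrm{Id}$ gives
\[
(\kappa_j+d_j)c_jP_j=\sigma_j\delta_j+\iota_j\bar P_j,
\]
where $\delta_j$ is the point mass at $j$. By concavity of Shannon entropy, $(\kappa_j+d_j)c_j\Ent(P_j)\ge\iota_j\Ent(\bar P_j)$. Summing over $j$ yields
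\[
\sum_{k,j}a_{kj}c_k\,\mathrm{KL}(P_k\|\bar P_j)=\sum_j\iota_j\Ent(\bar P_j)-\sum_kd_kc_k\Ent(P_k)\le\sum_j\kappa_j\log n\le4t\log n.
\]
With operations taken entrywise, define the row vectors
\[
h_{kj}=\Big(\sqrt{G_k}-\sqrt{c_k\bar G_j}\Big)^2,\qquad h_j=\sum_ka_{kj}h_{kj}.
\]
Then $h_{kj}\sigma=c_k\|\sqrt{P_k}-\sqrt{\bar P_j}\|_2^2\le c_k\mathrm{KL}(P_k\|\bar P_j)$, and so
\begin{equation}\label{eq:mass}
\sum_jh_j\sigma\le4t\log n.
\end{equation}

\paragraph{Step 3: the envy constraints.}
A nonnegative row vector $y$ satisfies $yA\ge0$ exactly when $(\kappa_l+d_l)y_l\ge\sum_ia_{li}y_i$ for all $l$. By Cauchy--Schwarz, entrywise geometric means preserve this property. Both $G_k$ and $\bar G_j$ have it, and
\[
h_j=2\sum_ka_{kj}G_k-2\sum_ka_{kj}\sqrt{c_kG_k\bar G_j}.
\]
It follows that $(h_jM)_k\le(h_jA)_k\le2a_{kj}$ for all $k$. Since $z^j\ge0$,
\[
h_jMz^j\le2\sum_ka_{kj}z^j_k\le2\zeta p_jI_j.
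\]
We have $\E_j\omega(X)=(F_j+1)r+Mz^j$ and $r\le\sigma/t$. Together with \eqref{eq:mass}, this gives
\begin{equation}\label{eq:slack}
\sum_j\E_j[h_j\omega(X)]\le16\log n+2.
\end{equation}

\paragraph{Step 4: the residuals.}
For an item with $t/2\le f(x)+1<t$, put $y=2c-(x-U)$. Then
\[
\tilde\omega:=Ay=2\sigma-\operatorname{diag}(\kappa)(x-U)-(f(x)+1)r+\omega(x).
\]
Since $2\sigma=2tr+\kappa$ and $|x_k-U_k|\le1$, we have $0\le\tilde\omega\le4\sigma+\omega(x)$. In particular $y=G\tilde\omega\ge0$, and so $y\in[0,3]^n$. Let $\bar y=\bar G_j\tilde\omega\ge0$. The triangle inequality in the $\tilde\omega$-weighted $\ell_2$ seminorm gives
\[
\big(\sqrt{y_k}-\sqrt{\bar yc_k}\big)^2\le h_{kj}\tilde\omega.
\]
Split the recipients into the classes $\{k:2^{-l-1}<c_k\le2^{-l}\}$ for $0\le l<S$. On class $l$, set $\hat y_k=\bar yc_k$ if $\bar y2^{-l}\le24$, and $\hat y_k=0$ otherwise. In both cases
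\[
(y_k-\hat y_k)^2\le44\,h_{kj}\tilde\omega.
\]
In the first case this holds because $(\sqrt3+\sqrt{24})^2<44$. In the second, $\bar yc_k>12$, so $h_{kj}\tilde\omega\ge3$, while $y_k^2\le9$.

Define $\rho^j(x)=\hat y-y\in[-24,24]^n$. The items at scale $t$ have probability at most $8/t$ in each bundle. By \eqref{eq:mass} and \eqref{eq:slack}, their contribution is at most
\[
44\sum_j\Big(\frac8t\cdot4h_j\sigma+\E_j[h_j\omega(X)]\Big)\le C\log n.
\]
Summing over the $S$ scales gives the stated bound. Finally, $x-\rho^j(x)=U+2c-\hat y$. So we may take $\mathcal S$ to be the span of $U$ and of the restrictions of $c$ to its classes, over all scales. Its dimension is at most $1+S^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $W_0=m/(8\Lambda)$, so that $\nu=\epsilon W_0/(R\Lambda)$. In both cases $\min_j\tilde p_j=1/N$ and $N\ge n$. For $C_0$ large enough,
\begin{equation}\label{eq:small}
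\Lambda^2\left(\frac n{\eta W_0}+\frac N\nu\right)\le\epsilon.
\end{equation}
At any $(\mu,\beta)$-optimum, comparing $u_j(x)$ with $u_j(\bar x^j)$ gives
\begin{equation}\label{eq:range}
\ell(\theta;x)\le F_j+2+R+I_j\qquad\text{for every $x$ in cell $j$}.
\end{equation}

\paragraph{A comparator.}
There is $\theta^\circ\in\Theta_R$, with loss $\ell^\circ=\ell(\theta^\circ;\cdot)$, such that
\begin{equation}\label{eq:comp}
L(\theta^\circ)\le L^*+2\epsilon,\qquad\Omega(\theta^\circ)\le2\epsilon W_0,\qquad\ell^\circ\le1/\eta,\qquad\E_\alpha\ell^\circ(X)^2\le18R.
\end{equation}
In case (i), take an $(\alpha,\beta)$-optimum with all $\beta_j=\epsilon/(R\Lambda)$. On $\Theta_R$ we have $\chi(b_{kj})\le\Lambda b_{kj}$, so $\sum_jp_j\sum_k\chi(b_{kj})\le2\Lambda R$. As $\theta^*\in\Theta_R$, this gives the first two claims. Proposition~\ref{prop:prices}(b) gives $F_j\le2$ and $I_j\le2+4R\Lambda/\epsilon$.

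In case (ii), take $\theta^\circ=\theta^*$. Then $\sum_kb_{kj}\le R$ gives the second claim, and Proposition~\ref{prop:prices}(a) gives $F_j\le2$.

In both cases \eqref{eq:range} gives the third claim. Since $\E_j\ell^\circ\le3$, it also gives $\E_\alpha(\ell^\circ)^2\le3\sum_jp_j(4+R+I_j)\le18R$.

\paragraph{Leave-one-out error.}
Fix items $x^1,\dots,x^t$ with $m/2<t\le m$. For $w\in[0,1]^t$ with $W=\sum_iw_i>0$, let $\theta(w)$ minimize
\[
\Psi_w(\theta)=\sum_iw_i\phi(\ell(\theta;x^i))+\Omega(\theta)
\]
over $\Theta_R$. The following two lemmas are proved below.

\begin{lemma}\label{lem:basic}
The minimizer $\theta(w)$ exists, is unique, and is continuous in $w$. It satisfies $\ell(\theta(w);x)\le1/\eta$ for all $x\in[0,1]^n$.
\end{lemma}

\begin{lemma}\label{lem:loo}
Draw $w_1,\dots,w_t$ independently from the weight distribution of Algorithm 1. Let $w^{-i}$ be $w$ with its $i$th coordinate set to zero. Then
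\[
\frac1t\sum_i\E\,\phi\big(\ell(\theta(w^{-i});x^i)\big)\le\frac1t\sum_i\phi(\ell^\circ(x^i))+C\epsilon.
\]
\end{lemma}

\paragraph{High probability.}
Sums over $t$ now run over $m/2<t\le m$. Define
\[
Y_t=\ell(\theta_t;X^t),\qquad Z_t=-\log(1-\eta Y_t/2),\qquad S_t=\frac1t\sum_{i\le t}\phi(\ell^\circ(X^i)).
\]
Given all the weights and $X^1,\dots,X^{t-1}$, the mean of $e^{-Z_t}$ is $1-\eta L(\theta_t)/2\le e^{-\eta L(\theta_t)/2}$. Iterating and applying Markov's inequality, with probability $1-\delta/3$,
\begin{equation}\label{eq:fwd}
\frac\eta2\sum_tL(\theta_t)\le\sum_tZ_t+\log\frac3\delta.
\end{equation}

Let $\mathcal G_t$ be generated by the multiset $\{X^1,\dots,X^t\}$ and the pairs $(X^{t'},\theta_{t'})$ with $t'>t$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, the variable $Z_t$ is $\mathcal G_{t-1}$-measurable, and $S_t$ is $\mathcal G_t$-measurable. Given the sample, the $\theta_{t'}$ are independent, with laws that do not depend on the order of their training items. Hence, given $\mathcal G_t$, the order of $X^1,\dots,X^t$ is uniform.

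For $0\le y\le1/2$ we have $1/(1-y)\le1+y+2y^2$, so $e^{Z_t}\le1+\eta\phi(Y_t)/2$. Lemma~\ref{lem:loo} now gives $\E[e^{Z_t}\mid\mathcal G_t]\le\exp(\eta(S_t+C\epsilon)/2)$. Iterating in reverse time, with probability $1-\delta/3$,
\begin{equation}\label{eq:rev}
\sum_tZ_t\le\frac\eta2\sum_t(S_t+C\epsilon)+\log\frac3\delta.
\end{equation}

Lastly, $\sum_tS_t=\sum_{i\le m}c_i\phi(\ell^\circ(X^i))$ for constants $c_i\in[0,1]$ with sum $m/2$. We have $\phi(\ell^\circ)\le2\ell^\circ\le2/\eta$, and $e^y\le1+y+y^2$ on $[0,1]$. Therefore
\[
\E\exp\Big(\frac{c_i\eta}2\phi(\ell^\circ)\Big)\le\exp\Big(\frac{c_i\eta}2\big(L(\theta^\circ)+3\eta\E(\ell^\circ)^2\big)\Big)\le\exp\Big(\frac{c_i\eta}2(L^*+3\epsilon)\Big).
\]
So with probability $1-\delta/3$ we have $\frac\eta2\sum_tS_t\le\frac{\eta m}4(L^*+3\epsilon)+\log\frac3\delta$. Combining this with \eqref{eq:fwd}, \eqref{eq:rev} and convexity of $L$,
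\[
L(\hat\theta)\le L^*+C\epsilon+\frac{12\log(3/\delta)}{\eta m}\le L^*+C_1\epsilon.
\]
This proves the theorem. \qed

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
On $\Theta_R$ the flow is bounded, and $\Psi_w\to\infty$ as $g\to\infty$. So a minimizer $\theta$ exists. Put
\[
y_i=\ell(\theta;x^i),\qquad W'=\sum_iw_i\phi'(y_i),\qquad\mu=\frac1{W'}\sum_iw_i\phi'(y_i)\delta_{x^i},\qquad\beta_j=\frac{\nu\tilde p_j}{p_jW'}.
\]
By the chain rule $\partial\Psi_w(\theta)=W'\partial J(\theta)$, so $\theta$ is a $(\mu,\beta)$-optimum. Since $\sum_iw_iy_i\le\Psi_w(0)\le2W$, we have $W\le W'\le2W$.

In case (i) the $\beta_j$ are equal and $1/\beta_j\le16R\Lambda^2/\epsilon$. Proposition~\ref{prop:prices}(b) and \eqref{eq:range} give $\ell\le6+R+64R\Lambda^2/\epsilon\le1/\eta$. In case (ii) we have $F_j\le1/q$, $I_j\le R/q$ and $\epsilon\le q$, so $\ell\le5R/q\le1/\eta$. In particular $1\le\phi'(y_i)\le3$.

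Let $\pi$ be the policy of this optimum, and let $v_j(\theta;x)=u_j(x)+\sum_k\tau_kd_k$. Consider the smooth function
\[
\theta'\mapsto\sum_{i,j}w_i\pi_j(x^i)\,\phi(v_j(\theta';x^i))+\Omega(\theta').
\]
It equals $\Psi_w$ at $\theta$. It is at most $\Psi_w$ near $\theta$, because $\phi$ increases on $[-1/(2\eta),\infty)$. By the choice of $\pi$, its derivative at $\theta$ is nonnegative in every feasible direction. Taylor's theorem then shows that, for $\theta'\in\Theta_R$ near $\theta$,
\begin{equation}\label{eq:growth}
\Psi_w(\theta')-\Psi_w(\theta)\ge\sum_jQ_j\big(v_j(\theta';\cdot)-v_j(\theta;\cdot)\big),
\end{equation}
where, for an affine function $\varphi(x)=\varphi_0+\sum_k\varphi_kx_k$,
\[
Q_j(\varphi)=\frac{\eta W'p_j}3\,\E_j\varphi(X)^2+\frac\nu{3N}\sum_{k=1}^n\frac{\varphi_k^2}{b_{kj}+1/n}.
\]
Each $Q_j$ is positive definite, and the functions $v_j$ determine $\theta$. So $\theta$ is a strict local minimizer, and by convexity it is the unique minimizer. The bound on $\ell$ confines $\theta(w)$ to a compact set, so uniqueness implies continuity in $w$.
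\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
We keep the notation of the previous proof, and write $y_i(w)=\ell(\theta(w);x^i)$.

\emph{Sensitivity to one weight.} Suppose $W\ge W_0$. In case (i), $\zeta\le\epsilon/R$. In case (ii), $\zeta\le\epsilon/(Rnq)\le q/R$. Proposition~\ref{prop:prices} gives $F_j\le3$ in both cases, so Theorem~\ref{thm:structure} applies to $\theta(w)$. Define the leverage
\[
\lev_j(x)=\sup\{\varphi(x)^2:\ \varphi\text{ affine},\ Q_j(\varphi)\le1\}.
\]
Increase $w_i$ by a small $h>0$. Let $\theta'$ and $y_i'$ be the new minimizer and loss, and let $Q$ be the right-hand side of \eqref{eq:growth}. Optimality of $\theta'$ gives $Q\le h(\phi(y_i)-\phi(y_i'))$. Hence $y_i'\le y_i$ and $Q\le3h(y_i-y_i')$. If $x^i$ lies in cell $j$ of $\theta$, then also
\[
y_i-y_i'\le v_j(\theta;x^i)-v_j(\theta';x^i)\le\sqrt{\lev_j(x^i)\,Q}.
\]
Let $D_i(w)$ be the upper right derivative of $-y_i$ with respect to $w_i$, taken to be $0$ at $w_i=1$. We have shown that
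\begin{equation}\label{eq:D}
0\le D_i(w)\le3\lev_j(x^i)\qquad\text{for every cell $j$ containing $x^i$}.
\end{equation}

For any affine $\varphi$ we have $|\varphi(x)|\le|\E_j\varphi(X)|+\sum_{k\ge1}|\varphi_k|$. Cauchy--Schwarz and \eqref{eq:small} give the crude bound
\begin{equation}\label{eq:crude}
\lev_j(x)\le\frac3{\eta qW_0}+\frac{3N(1+R+I_j)}\nu\le\frac{C\epsilon R}q.
\end{equation}
A continuous function with bounded right Dini derivatives is Lipschitz. So, where $W\ge W_0$, changes in $y_i$ are recovered by integrating $-D_i$ in $w_i$.

For a sharper bound on average, let $\mathcal Z_j$ be the space of affine functions that vanish on the span of $\mathcal S$ and the $j$th coordinate vector. Its codimension is at most $\dim\mathcal S+2\le C\Lambda^2$. Extend a $Q_j$-orthonormal basis of $\mathcal Z_j$ to one of all affine functions. Then $\lev_j(x)$ is the sum of $\varphi(x)^2$ over this basis.

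Each added basis function has $W'p_j\E_j\varphi^2\le3/\eta$. For $\varphi\in\mathcal Z_j$ we have $\varphi(x)=\sum_{k\ne j}\varphi_k\rho^j_k(x)$. So the basis functions in $\mathcal Z_j$ together contribute
\[
\sup\{\varphi(x)^2:\varphi\in\mathcal Z_j,\ Q_j(\varphi)\le1\}\le\frac{3N}\nu\sum_{k\ne j}\Big(b_{kj}+\frac1n\Big)\rho^j_k(x)^2.
\]
Now \eqref{eq:D}, Theorem~\ref{thm:structure} and \eqref{eq:small} give
\begin{equation}\label{eq:trace}
\sum_iw_iD_i(w)\le3W'\sum_jp_j\E_j\lev_j(X)\le C\Lambda^2\Big(\frac n\eta+\frac{NW}\nu\Big)\le C\epsilon W.
\end{equation}

\emph{Averaging over the weights.} Let $s_0=e^{-\Lambda}\le\min\{q/R,1/5\}$ and $\bar w=\E w_i=(1-s_0)/\Lambda$. Then $(t-1)\bar w\ge2W_0$. The event $B_i=\{W-w_i\ge W_0\}$ is independent of $w_i$. By the Chernoff bound it fails with probability at most $e^{-W_0/4}\le4/W_0$. Since $\phi(y_i)\le2/\eta$, its failure contributes at most $8\epsilon$ to $\E\phi(y_i(w^{-i}))$.

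On $B_i$, fix the other weights and write $D_i(s)$ for the value of $D_i$ at $w_i=s$. Then
\[
\phi(y_i(w^{-i}))\le\phi(y_i(w))+3\int_0^1D_i(s)\,ds.
\]
By \eqref{eq:crude}, the integral over $[0,s_0]$ is at most $C\epsilon$. The density of $w_i$ is $1/(\Lambda s)$, so the integral over $[s_0,1]$ equals $\Lambda\,\E_{w_i}[w_iD_i(w)]$. Multiply by $w_i$ and take expectations. Since $w^{-i}$ is independent of $w_i$ and $\bar w\Lambda\le1$,
\[
\bar w\,\E\phi(y_i(w^{-i}))\le\E[w_i\phi(y_i(w))]+3\,\E\big[\mathbf 1_{\{W\ge W_0\}}w_iD_i(w)\big]+C\epsilon\bar w.
\]
Sum over $i$. By \eqref{eq:trace}, the middle terms total at most $C\epsilon t\bar w$. By optimality of $\theta(w)$ and \eqref{eq:comp}, the first terms total at most
\[
\E\Psi_w(\theta^\circ)\le\bar w\sum_i\phi(\ell^\circ(x^i))+2\epsilon W_0.
\]
Dividing by $t\bar w\ge2W_0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

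Let $h=1/R$, $\Delta=400\epsilon\le1/8$ and $K=\lfloor n/2\rfloor\ge n/3$. Form $K$ disjoint pairs of recipients $(A_l,B_l)$. For $s\in\{-1,1\}^K$ put
\[
r_l=h/2-\tau+s_l\Delta h\in[h/8,\,5h/8].
\]
The distribution $\alpha_s$ has two item types for each pair:
\begin{itemize}
\item a \emph{contested} item, of probability $1/(2n)$, worth $h$ to $A_l$ and $1$ to $B_l$;
\item a \emph{rare} item, of probability $r_l/n$, worth $1$ to $A_l$.
\end{itemize}
All other values are zero. The remaining probability, which is at least $1/2$, is on the zero item.

\paragraph{The dual objective.}
For any $\theta$, and any policy with exact shares and bundle means $\bar x^j$,
\[
L(\theta)\ge\sum_jp_j\bar x^j_j+\sum_{k,j}a_{kj}(\tau+\bar x^k_k-\bar x^j_k).
\]
Choose $e_l\in[0,1/4]$. Give $A_l$ her rare items and mass $e_l/n$ of the pair's contested items. Give $B_l$ the remaining contested items, and fill all shares with zero items. The bracket for $(k,j)=(A_l,B_l)$ equals $s_l\Delta h+2he_l$, and all other brackets are nonnegative. Put $z_l=2h\gamma_{A_lB_l}/(1-h)$. Maximizing over the $e_l$ gives
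\begin{equation}\label{eq:lb}
L(\theta)\ge\frac1n\sum_l\left[\frac12+r_l+(1-h)\left(\frac{s_l\Delta z_l}2+\frac{(z_l-1)_+}4\right)\right].
\end{equation}
Equality holds if $g=0$, all $z_l\le1$, and all other multipliers vanish. Indeed, the contested, rare and zero items then have prices $1-h\gamma_{A_lB_l}$, $1+\gamma_{A_lB_l}$ and $0$.

The right-hand side of \eqref{eq:lb} is minimized by $z_l=0$ when $s_l=1$, and by $z_l=1$ when $s_l=-1$. This gives a minimizer of $L$ with $1+b_{jj}+I_j\le(R+1)/2$. So every $\alpha_s$ satisfies Assumption~\ref{ass}.

Given an estimate, set $\hat s_l=1$ if its $z_l$ is below $1/2$, and $\hat s_l=-1$ otherwise. By \eqref{eq:lb}, the dual gap is at least $\Delta/(8n)$ times the number of wrong signs. A gap of at most $\epsilon$ therefore means at most $n/50<K/16$ wrong signs.

\paragraph{Testing.}
Bounding the KL divergence by the chi-square divergence, for all $s,s'$ we have
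\[
\mathrm{KL}(\alpha_s\|\alpha_{s'})\le K\frac{(2\Delta h/n)^2}{h/(8n)}+2\Big(\frac{2\Delta hK}n\Big)^2\le17\Delta^2h.
\]
We use three standard facts from \cite[Chapter~2]{Ts}. The estimator distinguishes $s=\mathbf 1$ from $s=-\mathbf 1$ with each error probability at most $\delta$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-17m\Delta^2h}$, so
\[
17m\Delta^2h\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.
\]
For $K\ge8$, the Varshamov--Gilbert bound provides at least $2^{K/8}$ sign vectors at pairwise Hamming distance at least $K/8$. The estimator identifies each of them with probability at least $7/8$. Fano's inequality gives
\[
17m\Delta^2h\ge\Big(\frac{7K}{64}-1\Big)\log2.
\]
For bounded $K$, the first inequality already implies a bound of order $n$. Together they give $m\ge cR(n+\log(1/\delta))/\epsilon^2$. \qed

\end{document}
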